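\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\P}{\mathrm{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Treatment Effects in Nonlinear Factor Models:\\ What Repeated Cross Sections Can and Cannot Identify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Callaway and Karami (2023) use repeated cross sections to identify the average treatment effect on the treated (ATT) in a linear interactive fixed effects model. This paper determines what survives without linearity. Untreated potential outcomes are unknown, bounded, time varying functions of unobserved heterogeneity plus independent errors. The groups overlap, and time invariant covariates are complete for the heterogeneity. The true process is taken to be regular: the heterogeneity has a positive density on a bounded smooth domain of dimension at least two, and the outcome functions are smooth with pairwise non-parallel gradients. We derive the sharp identified set. With $\T$ cross sections, the only links between periods that the data reveal are at most $\binom{\T-1}{2}$ additive relations. The ATT is point identified if and only if the post-treatment outcome function is a sum of transformations of the pre-treatment ones. If two disjoint sets of pre-treatment periods each identify the ATT at every horizon, then a linear interactive fixed effects model must hold after the treatment date, with a bound on the number of factors that does not depend on the horizon. The counterfactual distribution is never point identified. After a generic small perturbation of the model, the pre-treatment cross sections do not narrow the identified set at all.
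\end{abstract}

\section{Introduction}

Many policy evaluations rely on surveys that draw a new sample in every period. Difference in differences works with such repeated cross sections, but the model behind it has a single unobserved characteristic with a constant effect. There are two well known ways to relax that model without following individuals over time. Changes-in-changes (Athey and Imbens, 2006) frees the functional form and keeps a scalar unobservable. Callaway and Karami (2023) allow several unobservables and keep linearity:
\begin{equation}\label{eq:ife}
Y_{it}(0)=\theta_t+\lambda_i'F_t+U_{it}.
\end{equation}
Here $Y_{it}(0)$ is an untreated potential outcome, $\lambda_i$ is a vector of unobserved characteristics (one of which may be an ordinary fixed effect), and $F_t$ contains their time varying effects. They identify the ATT from a few cross sections by using time invariant covariates as instruments.

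A researcher would like to have both features, several unobservables and no functional form. Earnings may well depend on several skills, but there is little reason to think that they do so linearly, a concern raised by Callaway and Tsyawo (2023). With panel data, linearity can be dropped (Deaner, 2018; Ishimaru, 2026). To our knowledge it has not been determined whether the same is true with repeated cross sections.

We answer this question for the nonlinear factor model
\begin{equation}\label{eq:model}
Y_{it}(0)=g_t(\lambda_i)+U_{it}.
\end{equation}
The bounded functions $g_t$, the dimension of $\lambda$, and the error distribution are all unknown. The setting is favorable to the researcher. Errors are independent of $\lambda$, the covariates and treatment status; the groups overlap; and the covariates satisfy completeness, the nonparametric form of instrument relevance. As usual with fixed effects, selection on $\lambda$ is otherwise unrestricted. We study identification at regular data generating processes. Roughly, this means that $\lambda$ has a positive density on a bounded smooth domain of dimension $d\ge2$, and that the $g_t$ are smooth with pairwise non-parallel gradients. All of the following statements are made under these conditions.

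Our main result is the sharp identified set (Theorem \ref{thm:set}). Call an identity $\sum_t f_t(g_t(\lambda))=0$ an \emph{additive relation}. The quasi-differencing equations of model \eqref{eq:ife} are the case where each $f_t$ is affine. We show that $\T$ cross sections reveal all of the additive relations, of which at most $\binom{\T-1}{2}$ are independent. They reveal nothing else about how periods are connected. In particular, the ATT in period $t$ is point identified if and only if $g_t$ is a sum of transformations of the pre-treatment functions $g_s$ (Theorem \ref{thm:point}). Whether this holds is determined by the distribution of the data for the untreated group.

Three consequences follow. First, there is a converse to the result of Callaway and Karami. Their method recovers effects at every horizon from a fixed number of recent pre-treatment periods, whatever the treatment date. Any regular model in which this is possible is a linear interactive fixed effects model, on the original scale of the outcome, apart from some initial periods (Theorem \ref{thm:linear}). Second, $N$ pre-treatment cross sections point identify at most $\binom N2$ linearly independent expectations of the counterfactual outcome, and this bound is attained. Hence they never identify its distribution (Proposition \ref{prop:count}). Third, after almost any small polynomial perturbation of $g_t$ of high enough degree, the identified set for the ATT is the one obtained with no pre-treatment data (Proposition \ref{prop:generic}). We also show that, with gradients in general position, a rotating panel must link at least $d$ waves to identify the counterfactual distribution (Proposition \ref{prop:rotating}). The paper concerns identification only and does not propose an estimator.

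Section 2 derives the identified set and the condition for point identification. Section 3 develops the three consequences. Section 4 covers rotating panels and nonseparable outcomes, and Section 5 concludes. The Appendix proves one analytic lemma.

\paragraph{Related Literature}\mbox{}

Treatment effects in linear factor models with few periods are studied by Imbens, Kallus, and Mao (2021), Callaway and Karami (2023), Callaway and Tsyawo (2023), and Brown and Butts (2025), following the quasi-differencing approach of Holtz-Eakin, Newey, and Rosen (1988). Juodis (2018) considers interactive effects in pseudo panels. Freyberger (2018), Deaner (2018), and Ishimaru (2026) allow nonlinearity and multidimensional heterogeneity, but they use the joint distribution of outcomes over time. D'Haultf{\oe}uille, Hoderlein, and Sasaki (2023) allow multidimensional heterogeneity in repeated cross sections when time acts through a monotone transformation of the outcome. These papers give sufficient conditions for identification. We give a necessary and sufficient condition, along with the identified set when it fails. The closest exact results that we know of are those of Hermann and Holzmann (2025) and Botosaru and Powell (2026), who determine which moments of a random vector can be recovered from finitely many known \emph{linear} projections. Theorem \ref{thm:linear} is similar in spirit to the exact aggregation theorem of Lau (1982).

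Several of our tools come from elsewhere. Using completeness to carry an equation from the untreated to the treated group is the bridge function argument of Miao, Geng, and Tchetgen Tchetgen (2018). Lemma \ref{lem:noise} uses zeros of entire characteristic functions, as in Linnik and Ostrovskii (1977); see Gassiat, Le Corff, and Leh\'ericy (2022) for related work on unknown noise. Closedness of spaces of sums $\sum_s f_s(g_s)$ was studied by Vitushkin and Henkin (1967) and Boman (1984), and deriving it from compactness is familiar from Breiman and Friedman (1985). We prove the version that we need. That such sums are exceptional goes back to Vitushkin and Henkin. In web geometry, additive relations are called abelian relations. The bound on their number is due to Bol, and the example attaining it is an instance of Abel's theorem (see Pereira and Pirio, 2015).

\section{Identification}

\subsection{Notation and Parameters of Interest}

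There are $\T$ periods. The treated group, $D=1$, is treated from period $t^*$ onward, where $2\le t^*\le\T$. The observed outcome is $Y_t=Y_t(1)$ if $D=1$ and $t\ge t^*$, and $Y_t=Y_t(0)$ otherwise. Treated potential outcomes are integrable and otherwise unrestricted. For $t\ge t^*$, we are interested in
\[
ATT_t=\E[Y_t(1)-Y_t(0)\mid D=1]
\]
and in the \emph{counterfactual distribution}, which is the law of $Y_t(0)$ given $D=1$. Let $W$ be a vector of time invariant covariates.

\begin{assumption}[Model for Untreated Potential Outcomes]\label{as:model}
Equation \eqref{eq:model} holds, where $\lambda$ is a random vector of any finite dimension, each $g_t$ is a bounded Borel function, and $(U_1,\dots,U_\T)$ has mean zero and is independent of $(\lambda,W,D)$.
\end{assumption}

\begin{assumption}[Overlap and Relevance]\label{as:rel}
(a) $0<\P(D=1)<1$, and the law of $\lambda$ given $D=1$ is absolutely continuous with respect to its law given $D=0$. (b) If $h$ is bounded and $\E[h(\lambda)\mid W,D=0]=0$ almost surely, then $h(\lambda)=0$ almost surely given $D=0$.
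\end{assumption}

\begin{assumption}[Observed Data]\label{as:data}
The researcher knows the law of $(Y_t,W,D)$ separately for each $t=1,\dots,\T$.
\end{assumption}

The errors may be serially dependent in any way, and their distribution may change over time. The covariates affect untreated outcomes only through $\lambda$, which can absorb a bounded, time invariant effect on the level. They may affect selection directly. Assumption \ref{as:rel}(b) is bounded completeness. These conditions are stronger than the mean independence and rank conditions of Callaway and Karami, so our positive results do not nest theirs. They make the negative results stronger, since maintaining less can only enlarge an identified set.

A \emph{structure} consists of functions $g_t$ and a joint law of all variables that satisfy Assumptions \ref{as:model} and \ref{as:rel}. Two structures are \emph{equivalent} if they generate the same observed data. The \emph{identified set} of a parameter is the set of its values over structures equivalent to the true one. The parameter is \emph{identified} if this set is a point. The next assumption is placed on the true structure only.

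\begin{assumption}[Regularity]\label{as:reg}
(a) $\lambda$ takes values in a bounded, connected, open set $\Lambda\subset\R^d$, $d\ge2$, with $C^1$ boundary. Each $g_t$ is smooth ($C^\infty$) on a neighborhood of $\bar\Lambda$. For $s\ne t$, the gradients $\nabla g_s$ and $\nabla g_t$ are linearly independent at every point of $\bar\Lambda$.

(b) $W$ takes values in an open set $\mathcal W$ and has a positive density there in each group. Given $W=w$ and $D=j$, $\lambda$ has a density $p_j(\lambda\mid w)$ that is positive and jointly continuous on $\Lambda\times\mathcal W$.
\end{assumption}

The gradient condition says that any two periods reward the characteristics in different proportions. When $g_t=\theta_t+\lambda_1+\lambda_2F_t$, it says that the $F_t$ are distinct. It excludes the changes-in-changes case, where $g_t$ is a transformation of $g_s$. Assumptions \ref{as:rel} and \ref{as:reg}(b) do not involve the $g_t$. They hold, for example, if $\lambda$ has a positive continuous density in each group and $W$ equals $\lambda$ plus independent standard normal noise.

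Write $G_t=g_t(\lambda)$, $G=g(\lambda)=(G_1,\dots,G_\T)$, and $I_t=g_t(\Lambda)$. Each $I_t$ is a bounded open interval on which $G_t$ has a positive density in each group.

\subsection{Identification through Additive Relations}

We begin by removing the errors.

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{as:model}--\ref{as:data}, the period $t$ cross section identifies the law of $U_t$ and the law of $(G_t,W)$ given $D=0$. If $t<t^*$, it also identifies the law of $(G_t,W)$ given $D=1$.
\end{lemma}

\begin{proof}
Use tildes for a second structure with the same period $t$ data. Let $\psi$ be the characteristic function of $U_t$. For bounded $b$, let $A_b(u)=\E[b(W)e^{iuG_t}\mid D=0]$, and write $A$ for the case $b=1$. These are entire functions of exponential type because $G_t$ is bounded. Equality of the data gives $A_b\psi=\tilde A_b\tilde\psi$ on $\R$. Since $\psi\tilde\psi\ne0$ near the origin, $A_b\tilde A=\tilde A_bA$ near the origin, and hence on all of $\mathbb C$.

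Fix $u_0\in\mathbb C$. The variable $e^{iu_0G_t}$ is a bounded function of $\lambda$ that never vanishes. By Assumption \ref{as:rel}(b), there is a $b$ with $A_b(u_0)\ne0$. So $\tilde A$ vanishes at $u_0$ to at least the same order as $A$. By symmetry the two functions have the same zeros, and Hadamard's factorization theorem gives $\tilde A(u)=e^{a+cu}A(u)$. At the origin both equal one and have derivative $i\E[Y_t\mid D=0]$. Thus $\tilde A=A$, and then $\tilde A_b=A_b$ for all $b$. Also $\tilde\psi=\psi$ away from the isolated zeros of $A$, and so everywhere by continuity.

For $t<t^*$, define $A_b$ in the same way given $D=1$. Then $A_b\psi=\tilde A_b\psi$, so $A_b=\tilde A_b$ near the origin and hence everywhere.
\end{proof}

What is missing is the joint law of $G$. For a nonempty set of periods $S$, let $\mathcal H_S$ be the space of functions on $\Lambda$ that equal $\sum_{s\in S}f_s(g_s)$ almost everywhere for some bounded Borel functions $f_s$ on $I_s$. Let $\mathcal R_S$ be the space of tuples $(f_s)_{s\in S}$ of bounded functions for which this sum is zero almost everywhere. These are the \emph{additive relations} among the periods in $S$. We identify functions that agree almost everywhere, and we omit the subscript when $S$ contains all periods.

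By a \emph{perturbation} we mean a bounded function $\nu$ with compact support in $\Lambda$. Its period $s$ marginal, $\nu^{(s)}$, is the density of the image of $\nu\,d\lambda$ under $g_s$.

\begin{lemma}\label{lem:sums}
Under Assumption \ref{as:reg}(a), the following hold for every nonempty $S$.
\begin{enumerate}
\item[(a)] If $m$ is bounded and $m\notin\mathcal H_S$, there is a perturbation $\nu$ with $\nu^{(s)}=0$ for all $s\in S$ and $\int m\nu\ne0$.
\item[(b)] If the $f_s$ are bounded and $\sum_{s\in S}f_s(g_s)$ equals a smooth function almost everywhere, then each $f_s$ has a smooth version.
\item[(c)] Let $r_s$ be bounded with compact support in $I_s$. If $\sum_{s\in S}\int f_sr_s=0$ for every $f\in\mathcal R_S$, there is a perturbation $\nu$ with $\nu^{(s)}=r_s$ for all $s\in S$.
\item[(d)] Modulo tuples of constants, $\mathcal R_S$ has dimension at most $\binom{|S|-1}{2}$.
\end{enumerate}
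\end{lemma}

The proof is in the Appendix. Using the smooth versions from part (b), define
\[
V=\Big\{x\in I_1\times\dots\times I_\T:\ \sum_{t=1}^\T f_t(x_t)=0\ \text{ for all } f\in\mathcal R\Big\}.
\]
This set contains $g(\Lambda)$, and by part (d) it is cut out by at most $\binom{\T-1}{2}$ equations. By Assumption \ref{as:rel}(b), a bounded tuple $f$ belongs to $\mathcal R$ if and only if
\begin{equation}\label{eq:moment}
\sum_{t=1}^\T\E[f_t(G_t)\mid W,D=0]=0\quad\text{almost surely}.
\end{equation}
Each term involves a single period. By Lemma \ref{lem:noise}, $\mathcal R$ and $V$ can therefore be recovered from the cross sections of the untreated group. Our main result says that nothing more can be learned about the treated group.

\begin{theorem}\label{thm:set}
Under Assumptions \ref{as:model}--\ref{as:reg}, the identified set for the law of $(G,W)$ given $D=1$ consists of exactly those laws $Q$ under which
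\begin{enumerate}
\item[(i)] $G\in V$ almost surely;
\item[(ii)] for each $s<t^*$, $(G_s,W)$ has the law identified in Lemma \ref{lem:noise};
\item[(iii)] for each $t\ge t^*$, $G_t$ has a Lebesgue density.
\end{enumerate}
As $Q$ ranges over this set, the identified set for $ATT_t$ is traced out by $\E[Y_t\mid D=1]-\E_Q[G_t]$. The identified set for the counterfactual distribution is traced out by the law of $G_t$ under $Q$ convolved with the law of $U_t$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Take any equivalent structure. By Lemma \ref{lem:noise}, (ii) holds, and in the untreated group each $(\tilde G_t,W)$ has its true law. In particular, $\tilde G_t$ has a density on $I_t$ in that group, and \eqref{eq:moment} holds with $\tilde G_t$ in place of $G_t$ for each $f\in\mathcal R$. Apply Assumption \ref{as:rel}(b) in this structure to each element of a basis of $\mathcal R$. This gives $\tilde G\in V$ almost surely in the untreated group. Overlap then gives (i) and (iii).

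\emph{Sufficiency.} Let $Q$ satisfy (i)--(iii), and let $\bar Q$ be its $G$-marginal. We build a structure whose unobserved heterogeneity is $x\in V$, with $\tilde g_t(x)=x_t$. Keep the true laws of $(W,D)$ and of the errors, and the true conditional law of treated potential outcomes given $(W,D)$. Let $(x,W)$ have law $Q$ in the treated group. It remains to choose the law of $x$ given $W=w$ in the untreated group. It must have the true one-dimensional marginals and satisfy Assumption \ref{as:rel}.

Each marginal of $\bar Q$ has a density $q_t$ on $I_t$. The sets
\[
C_n=\{x\in V:\ q_t(x_t)\le n\text{ and }\operatorname{dist}(x_t,\partial I_t)\ge1/n\text{ for all }t\}
\]
increase to a set of $\bar Q$-probability one. Let $\rho_1,\rho_2,\dots$ list the restrictions of $\bar Q$ to the intersections of the $C_n$ with boxes that have rational corners. The marginal densities $r_{jt}$ of $\rho_j$ are bounded and have compact support in $I_t$. Since $\rho_j$ is concentrated on $V$, we have $\sum_t\int f_tr_{jt}=0$ for all $f\in\mathcal R$. By Lemma \ref{lem:sums}(c), there is a perturbation $\nu_j$ with $\nu_j^{(t)}=r_{jt}$ for all $t$.

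Choose disjoint open balls $B_j'\subset\mathcal W$, and let $B_j$ be the concentric closed ball with half the radius. By Assumption \ref{as:reg}(b), there is an $\epsilon_j>0$ with $\epsilon_j|\nu_j|\le p_0(\cdot\mid w)/2$ for all $w\in B_j$. Writing $g_*$ for the image of a density under $g$, give $x$ the conditional law
\[
\tilde P_w=\begin{cases} g_*\big(p_0(\cdot\mid w)-\epsilon_j\nu_j\big)+\epsilon_j\rho_j & \text{if } w\in B_j,\\[2pt] g_*\,p_0(\cdot\mid w) & \text{if } w\notin\bigcup_jB_j.\end{cases}
\]
This is a probability measure with the true marginals, so the observed data are reproduced. Each $B_j$ has positive probability. A null set for the untreated law of $x$ is therefore null for every $\rho_j$, and so for $\bar Q$. Thus overlap holds.

To check Assumption \ref{as:rel}(b), let $h$ be bounded with $\int h\,d\tilde P_w=0$ for almost every $w$. Define
\[
H(w)=\int h(g(\lambda))\,p_0(\lambda\mid w)\,d\lambda,\qquad c_j=\int h\,d\rho_j-\int h(g(\lambda))\,\nu_j(\lambda)\,d\lambda .
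\]
The function $H$ is continuous by Scheff\'e's lemma. It equals $-\epsilon_jc_j$ almost everywhere on $B_j$ and zero almost everywhere on $B_j'\setminus B_j$. Continuity at the boundary of $B_j$ forces $c_j=0$. Hence $H=0$ almost everywhere on $\mathcal W$. Assumption \ref{as:rel}(b) for the true structure now gives $h(g(\lambda))=0$ almost everywhere on $\Lambda$. Then $c_j=0$ reduces to $\int h\,d\rho_j=0$ for all $j$, so $h=0$ holds $\bar Q$-almost everywhere. Together these show that $h=0$ almost surely under every $\tilde P_w$, as required.

The claims about $ATT_t$ and the counterfactual distribution follow because $U_t$ has mean zero, is independent of $(\lambda,D)$, and has an identified law.
\end{proof}

The bounds on $ATT_t$ are thus the values of a multi-marginal transport problem on $V$. Next we determine when they collapse to a point. For a Borel function $h$ with $|h(y)|\le C(1+|y|)$ and a given period $t$, let $\mu_h(x)=\E[h(x+U_t)]$.

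\begin{theorem}\label{thm:point}
Under Assumptions \ref{as:model}--\ref{as:reg}, let $t\ge t^*$ and $S=\{1,\dots,t^*-1\}$. Then $\E[h(Y_t(0))\mid D=1]$ is identified if and only if $\mu_h(g_t)\in\mathcal H_S$. In particular, $ATT_t$ is identified if and only if there are bounded functions $f_s$ with
\begin{equation}\label{eq:add}
g_t(\lambda)=\sum_{s<t^*}f_s(g_s(\lambda))\quad\text{on }\Lambda,
\end{equation}
and in that case
\[
ATT_t=\E[Y_t\mid D=1]-\sum_{s<t^*}\E[f_s(G_s)\mid D=1].
\]
The condition remains necessary for a researcher who knows $g$, the law of the errors, and the law of $(\lambda,W)$ in the untreated group.
\end{theorem}

\begin{proof}
Suppose that $\mu_h(g_t)=\sum_{s\in S}f_s(g_s)$ almost everywhere. This is an additive relation. Every $Q$ in Theorem \ref{thm:set} has absolutely continuous marginals for $G$ and is concentrated on $V$, so $\E_Q[\mu_h(G_t)]=\sum_{s\in S}\E_Q[f_s(G_s)]$. The left side is the parameter of interest, and the right side does not depend on $Q$.

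Now suppose that $\mu_h(g_t)\notin\mathcal H_S$. Take $\nu$ from Lemma \ref{lem:sums}(a) and a closed ball $B\subset\mathcal W$. Replace $p_1(\lambda\mid w)$ by
\begin{equation}\label{eq:perturb}
p_1(\lambda\mid w)+\epsilon\,\nu(\lambda)\,\mathbf 1\{w\in B\}.
\end{equation}
This is a positive density for small $|\epsilon|$. Keep $g$, the errors, the untreated group, the law of $(W,D)$, and the law of treated potential outcomes given $(W,D)$. Assumptions \ref{as:model} and \ref{as:rel} still hold. The data are unchanged because $\nu^{(s)}=0$ for $s\in S$. The parameter changes by $\epsilon\,\P(W\in B\mid D=1)\int\mu_h(g_t)\nu$, which is nonzero when $\epsilon\ne0$.

For $h(y)=y$ we have $\mu_h(x)=x$. By Lemma \ref{lem:sums}(b), the identity \eqref{eq:add} can then be taken to hold everywhere.
\end{proof}

\begin{remark}
The two theorems use the absence of prior knowledge differently. The construction in Theorem \ref{thm:set} changes the dimension of the heterogeneity and lets its conditional law jump in $w$. A researcher who rules out such structures may obtain narrower bounds. By the last sentence of Theorem \ref{thm:point}, however, no knowledge about outcome functions, errors or the untreated group restores point identification. Only a restriction involving the treated group can do that.
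\end{remark}

\begin{example}\label{ex:linear}
Let $g_t=\theta_t+\lambda_1+\lambda_2F_t$ with distinct $F_t$, and let $N=t^*-1$. Then $\mu(g_t)\in\mathcal H_S$ if and only if $\mu$ is a polynomial of degree at most $N-1$. For necessity, all functions in the relation are smooth by Lemma \ref{lem:sums}(b). The operator $\prod_{s\in S}(\partial_2-F_s\partial_1)$ annihilates each $f_s(g_s)$ and sends $\mu(g_t)$ to a nonzero multiple of $\mu^{(N)}(g_t)$. For sufficiency, $(\lambda_1+\lambda_2F)^k$ is a polynomial of degree $k$ in $F$, so it can be interpolated from $F_1,\dots,F_N$ when $k<N$. Thus the first $N-1$ moments of $G_t$ are identified. With $N=2$ this recovers the three-period result of Callaway and Karami.

Now let $g_t=\exp(\theta_t+\lambda_1+\lambda_2F_t)$. The space $\mathcal H_S$ is unchanged, and the exponential is not a polynomial. So $ATT_t$ is not identified from any finite number of cross sections.
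\end{example}

\section{Consequences of Dropping Linearity}

\paragraph{Event studies}\mbox{}

Condition \eqref{eq:add} says that a linear factor model holds after the pre-treatment functions are transformed, and the transformations may differ across horizons. Asking slightly more of the data removes this freedom. Say that a set of periods $S$ \emph{suffices for} a later period $t$ if $ATT_t$ is identified in a design whose pre-treatment periods are $S$. By Theorem \ref{thm:point}, this means $g_t\in\mathcal H_S$. It depends only on $g$, so it can be considered for several treatment dates at once, as it would be under staggered adoption.

\begin{theorem}\label{thm:linear}
Let Assumptions \ref{as:model}--\ref{as:reg} hold.

(a) Let $S$ and $S'$ be disjoint nonempty sets of periods. There is a smooth map $\ell:\Lambda\to\R^R$, with $R\le\binom{|S|+|S'|-1}{2}$, such that
\begin{equation}\label{eq:linrep}
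Y_t(0)=\theta_t+\ell(\lambda)'F_t+U_t
\end{equation}
holds, for some $\theta_t$ and $F_t$, in every period $t$ for which both $S$ and $S'$ suffice.

(b) Suppose that $\T>2d$ and that the gradients from any $d$ consecutive periods are linearly independent on $\Lambda$. Let $S_a=\{a-d+1,\dots,a\}$. If $S_a$ suffices for every $t>a$, for each $a=d,\dots,2d$, then \eqref{eq:linrep} holds for all $t>d$ with $R=d$. Conversely, if \eqref{eq:linrep} holds in all periods with $R=d$ and $\ell$ smooth, then every $S_a$ suffices for every $t>a$.
\end{theorem}

\begin{proof}
(a) The linear map $f\mapsto\sum_{s\in S}f_s(g_s)$ sends $\mathcal R_{S\cup S'}$ onto $\mathcal H_S\cap\mathcal H_{S'}$, and it sends constants to constants. By Lemma \ref{lem:sums}(b) and (d), this intersection is spanned by the constant function and at most $\binom{|S|+|S'|-1}{2}$ smooth functions. Take these as the components of $\ell$.

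(b) For $d\le a\le2d$ and $t>a$, write $g_t=\sum_{s\in S_a}f_s^{a,t}(g_s)$. The $f^{a,t}_s$ are smooth by Lemma \ref{lem:sums}(b). They are unique up to constants because the gradients are independent.

Let $d<a\le2d$ and $t>a$. We first show that $f_a^{a,t}$ is affine. Near any point of $\Lambda$, use $x_s=g_s$, $s\in S_{a-1}$, as coordinates, and put $u_s=f_s^{a-1,a}$. The representations of $g_t$ from $S_{a-1}$ and $S_a$ give
\begin{equation}\label{eq:two}
\sum_{s\in S_{a-1}}f_s^{a-1,t}(x_s)=\sum_{s\in S_a\setminus\{a\}}f_s^{a,t}(x_s)+f_a^{a,t}\Big(\sum_{s\in S_{a-1}}u_s(x_s)\Big).
\end{equation}
Differentiating in $x_r$ and $x_s$ with $r\ne s$ gives $(f_a^{a,t})''(g_a)\,u_r'(x_r)\,u_s'(x_s)=0$. At least two of the $u_s'(x_s)$ are nonzero, because $\nabla g_a$ is not a multiple of any single $\nabla g_s$. So $(f_a^{a,t})''=0$ on $I_a$. Call the slope $\kappa$.

By \eqref{eq:two} and uniqueness, $f_s^{a,t}=f_s^{a-1,t}-\kappa f_s^{a-1,a}$ up to a constant for $s\in S_a\setminus\{a\}$. Induction on $a$ now shows that $f_s^{a,t}$ is affine whenever $d<s\le a<t$ and $a\le 2d$. At $a=2d$ this covers all of $S_a$. So \eqref{eq:linrep} holds for $t>d$ with $\ell=(g_{d+1},\dots,g_{2d})'$.

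For the converse, independence of the gradients implies that $\{F_s:s\in S_a\}$ is a basis of $\R^d$. Hence $g_t$ is an affine function of $(g_s)_{s\in S_a}$.
\end{proof}

The bound in part (a) does not depend on the number of post-treatment periods. Suppose, for example, that the $n$ most recent cross sections suffice at all horizons, whatever the treatment date. Taking $S=\{1,\dots,n\}$ and $S'=\{n+1,\dots,2n\}$ shows that one linear model with at most $\binom{2n-1}{2}$ factors holds in all periods after $2n$. Part (b) gives the exact number of factors when $n=d$. Some initial periods must be excluded, since a monotone transformation of $g_1$ does not affect the hypothesis.

\paragraph{Distributional effects}\mbox{}

The parameter $\E[h(Y_t(0))\mid D=1]$ depends on $h$ only through the restriction of $\mu_h$ to $I_t$. We count identified parameters accordingly.

\begin{proposition}\label{prop:count}
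Under Assumptions \ref{as:model}--\ref{as:reg}, let $N=t^*-1$ and $t\ge t^*$. The functions $\mu_h$ for which $\E[h(Y_t(0))\mid D=1]$ is identified span a space on $I_t$ of dimension at most $\binom N2$ modulo constants. In particular, the counterfactual distribution is not identified. For each $N\ge2$, the bound is attained by a model with $d=2$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:point}, each such $\mu_h$ is the period $t$ component of an additive relation among $N+1$ periods. Lemma \ref{lem:sums}(d) gives the bound. If the distribution were identified, the space would contain the real and imaginary parts of $x\mapsto e^{iux}\E[e^{iuU_t}]$ for all real $u$. These span an infinite dimensional space.

To attain the bound, let $\T=t^*=N+1$, set the errors to zero, and put $\Pi(x)=\prod_{s=1}^\T(x-s)$. Let $\Lambda$ be a small disc around the origin, and let $g_s(\lambda)$ be the root near $s$ of $P(x)=\Pi(x)-\lambda_1-\lambda_2x$. Then $\nabla g_s=(1,g_s)/P'(g_s)$, so Assumption \ref{as:reg}(a) holds. For $i,j\ge0$ with $i+j\le\T-3$, let $\mu_{ij}$ be an antiderivative of $x^i\Pi(x)^j$. Then
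\[
\nabla\sum_{s=1}^\T\mu_{ij}(g_s)=\sum_{s=1}^\T\frac{g_s^i(\lambda_1+\lambda_2g_s)^j\,(1,g_s)}{P'(g_s)}=0,
\]
because Lagrange interpolation gives $\sum_sq(g_s)/P'(g_s)=0$ for every polynomial $q$ of degree at most $\T-2$. So $\mu_{ij}(g_\T)\in\mathcal H_{\{1,\dots,N\}}$. These $\binom N2$ polynomials have distinct positive degrees $i+\T j+1$, so they are independent modulo constants.
\end{proof}

\paragraph{Generic nonlinear models}\mbox{}

One might hope that a model close to \eqref{eq:ife} at least has narrow bounds. Under Assumptions \ref{as:model} and \ref{as:rel} alone, this is typically false.

\begin{proposition}\label{prop:generic}
Let Assumptions \ref{as:model}--\ref{as:reg} hold, and fix $t\ge t^*$.

(a) Suppose that $f_t$ is constant for every $f\in\mathcal R$. Then the identified set for $ATT_t$ is the whole interval $\{\E[Y_t\mid D=1]-x:x\in I_t\}$. This is also the identified set when only the period $t$ cross section is observed.

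(b) Fix $k$ with $\binom{k+d}{d}>d+\T k+1$. For Lebesgue almost every polynomial $q$ of degree at most $k$ in a neighborhood of zero, the conditions of part (a) hold when $g_t$ is replaced by $g_t+q$.
\end{proposition}

\begin{proof}
(a) The equations defining $V$ do not involve $x_t$. Start from the true law of $(G,W)$ given $D=1$, and replace $G_t$ by an independent draw from any density on $I_t$. The result satisfies (i)--(iii) of Theorem \ref{thm:set}, and the mean of $G_t$ can be any point of $I_t$. In the other direction, Lemma \ref{lem:noise} and overlap imply that $G_t\in I_t$ in the treated group, using period $t$ data alone.

(b) Assumption \ref{as:reg}(a) persists for small $q$ because $\bar\Lambda$ is compact. Suppose that the perturbed model has a relation with $f_t$ nonconstant. Choose $\lambda_0$ at which $f_t'(g_t+q)\ne0$, and shift constants so that $f_s(g_s(\lambda_0))=0$ for $s\ne t$. Inverting $f_t$ locally gives
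\[
q=\varphi\Big(\sum_{s\ne t}f_s(g_s)\Big)-g_t
\]
near $\lambda_0$, with $\varphi$ smooth. Hence $q$ is the Taylor polynomial of degree $k$ of the right side at $\lambda_0$. That polynomial is a smooth function of $\lambda_0$, of the derivatives of orders $1,\dots,k$ of each $f_s$ at $g_s(\lambda_0)$, and of $\varphi(0),\dots,\varphi^{(k)}(0)$. These are $d+\T k+1$ numbers in total. The exceptional $q$ therefore lie in a smooth image of a space of dimension less than $\binom{k+d}{d}$, which is a null set.
\end{proof}

A suitable $k$ exists for every $\T$ because $d\ge2$. With a single post-treatment period, Theorem \ref{thm:point} and part (a) give a dichotomy. Either some nonconstant function of $G_{t^*}$ has a point identified mean in the treated group, or the pre-treatment cross sections say nothing about $ATT_{t^*}$.

\section{Extensions}

\subsection{Rotating Panels}

Many surveys follow each respondent for a few waves. Let $\T=t^*$ and $1\le L<t^*$. Replace Assumption \ref{as:data} by knowledge of the law of $((Y_s)_{s\in B},W,D)$ for each window $B$ of $L$ consecutive periods. Write $g_B=(g_s)_{s\in B}$. Call $B$ a pre-treatment window if $t^*\notin B$.

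\begin{proposition}\label{prop:rotating}
Let Assumptions \ref{as:model}, \ref{as:rel} and \ref{as:reg} hold in this design.

(a) If $g_B$ is one-to-one on $\Lambda$ for some pre-treatment window $B$, then the counterfactual distribution is identified.

(b) Suppose that there is a point of $\Lambda$ at which, for every pre-treatment window $B$, the gradients $\{\nabla g_s:s\in B\cup\{t^*\}\}$ are linearly independent. Then the counterfactual distribution is not identified.
\end{proposition}

With gradients in general position, part (b) applies whenever $L<d$. In that case no number of additional survey periods makes up for the missing links.

\begin{proof}
(a) Apply the proof of Lemma \ref{lem:noise} to each linear combination of $(Y_s)_{s\in B}$. This identifies the law of $(g_B(\lambda),W)$ in both groups. Write $g_{t^*}=f(g_B)$ with $f$ bounded and Borel. In any equivalent structure, $\E[\tilde G_{t^*}-f(\tilde g_B(\tilde\lambda))\mid W,D=0]=0$. By Assumption \ref{as:rel}, $\tilde G_{t^*}=f(\tilde g_B(\tilde\lambda))$ almost surely in both groups. So the law of $G_{t^*}$ given $D=1$ is identified, as is the law of $U_{t^*}$.

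(b) List the pre-treatment windows as $B_1,\dots,B_M$. Near the given point there are smooth vector fields $X_j$ with $X_jg_s=0$ for $s\in B_j$ and $X_jg_{t^*}=1$. We construct a common left multiple of the $X_j$, in the manner of Ore (1933). Specifically, on shrinking nonempty open sets we find linear differential operators $P_j$ with smooth coefficients and orders $n_j$ such that:
\begin{enumerate}
\item[(1)] $P_ju=0$ whenever $u$ is smooth and $X_iu=0$ for some $i\le j$;
\item[(2)] $P_j[\mu(g_{t^*})]$ equals $\mu^{(n_j)}(g_{t^*})$ plus terms linear in lower derivatives of $\mu$.
\end{enumerate}
Let $P_0$ be the identity. Given $P_{j-1}$, put $X=X_j$, $K_0=P_{j-1}$, and $K_{k+1}=XK_k-K_kX$. Every $K_k$ has order at most $n_{j-1}$, so its coefficients at a point lie in a fixed finite dimensional space. Let $n$ be the least integer for which $K_0,\dots,K_n$ are linearly dependent at every point of the current open set. On a smaller open set, $K_0,\dots,K_{n-1}$ are independent and $K_n=\sum_{k<n}a_kK_k$ with smooth $a_k$. If $Xu=0$, then $X^kP_{j-1}u=K_ku$ by induction on $k$. So $P_j=(X^n-\sum_{k<n}a_kX^k)P_{j-1}$ satisfies (1). It satisfies (2) because $Xg_{t^*}=1$.

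Fix $\lambda_0$ in the final open set, and let $\mu(x)=(x-g_{t^*}(\lambda_0))^{n_M}$. By (2), $P_M[\mu(g_{t^*})]$ is positive near $\lambda_0$. Let $\zeta\ge0$ be a nonzero smooth bump supported there, and set $\nu=P_M^*\zeta$, where $P_M^*$ is the formal adjoint. Then $\int\mu(g_{t^*})\nu>0$. By (1), $\int f(g_{B_j})\nu=0$ for all smooth $f$, so the image of $\nu\,d\lambda$ under each $g_{B_j}$ is zero.

Use this $\nu$ in \eqref{eq:perturb}. The data from the pre-treatment windows are unchanged. The same is true of the last window if $Y_{t^*}(1)$ is drawn from its original conditional law given $W$, $D$ and the $L-1$ preceding outcomes. The law of $G_{t^*}$ given $D=1$ changes. Its characteristic function is entire, so it changes in every neighborhood of the origin. Hence the counterfactual distribution changes too.
\end{proof}

\subsection{Nonseparable Outcomes}

The necessity half of Theorem \ref{thm:point} does not use additivity of the errors. Suppose that $Y_t(0)=H_t(g_t(\lambda),U_t)$, with $U_t$ independent of $(\lambda,W,D)$, and that $\mu(x)=\E[H_t(x,U_t)]$ is bounded on $I_t$. Under Assumption \ref{as:reg}, the perturbation \eqref{eq:perturb} still leaves every cross section unchanged. With selection on $\lambda$ unrestricted, $ATT_t$ is therefore identified only if $\mu(g_t)\in\mathcal H_{\{1,\dots,t^*-1\}}$, even when $H_t$ is known. Consider a probit or logit model with index $\theta_t+\lambda_1+\lambda_2F_t$ and distinct $F_t$. The link function is not a polynomial, so by Example \ref{ex:linear} no finite number of cross sections identifies the ATT.

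\section{Conclusion}

In regular nonlinear factor models with complete covariates, repeated cross sections connect periods only through finitely many additive relations. These relations determine the sharp identified set. The ATT is point identified exactly when one of them expresses the post-treatment outcome function in terms of the pre-treatment ones. If a fixed number of recent periods is to work at all horizons and treatment dates, the model must be linear after an initial stretch. In that sense, the interactive fixed effects structure used by Callaway and Karami is necessary for their conclusion. A researcher who doubts the additive structure needs further restrictions on the treated group, or data that link individuals over time.

Our arguments use bounded heterogeneity, independent errors and non-parallel gradients. We leave open how far these can be relaxed, and how to estimate the relations in \eqref{eq:moment} and the resulting bounds.

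\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.

Boman, J. (1984). On the closure of spaces of sums of ridge functions and the range of the X-ray transform. \emph{Annales de l'Institut Fourier} 34.

Botosaru, I. and J. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Breiman, L. and J. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. \emph{Journal of the American Statistical Association} 80.

Brown, N. and K. Butts (2025). Dynamic treatment effect estimation with interactive fixed effects and short panels. \emph{Journal of Econometrics}.

Callaway, B. and S. Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. \emph{Journal of Econometrics} 233. arXiv:2006.15780.

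Callaway, B. and E. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

D'Haultf{\oe}uille, X., S. Hoderlein, and Y. Sasaki (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. \emph{Journal of Econometrics} 234.

Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. \emph{Review of Economic Studies} 85.

Gassiat, \'E., S. Le Corff, and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50.

Hermann, P. and H. Holzmann (2025). Bounded support in linear random coefficient models: identification and variable selection. \emph{Econometric Theory}.

Holtz-Eakin, D., W. Newey, and H. Rosen (1988). Estimating vector autoregressions with panel data. \emph{Econometrica} 56.

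Imbens, G., N. Kallus, and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Juodis, A. (2018). Pseudo panel data models with cohort interactive effects. \emph{Journal of Business \& Economic Statistics} 36.

Lau, L. (1982). A note on the fundamental theorem of exact aggregation. \emph{Economics Letters} 9.

Linnik, Yu. and I. Ostrovskii (1977). \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society.

Miao, W., Z. Geng, and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.

Ore, O. (1933). Theory of non-commutative polynomials. \emph{Annals of Mathematics} 34.

Pereira, J. V. and L. Pirio (2015). \emph{An Invitation to Web Geometry}. Springer.

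Vitushkin, A. G. and G. M. Henkin (1967). Linear superpositions of functions. \emph{Russian Mathematical Surveys} 22(1), 77--125.

}

\appendix
\section{Proof of Lemma \ref{lem:sums}}

All period indices range over $S$. The maps $g_s$ and $(g_s,g_r)$, $r\ne s$, are submersions on $\Lambda$. We use the standard fact that a submersion sends a smooth, compactly supported density to a smooth, compactly supported density. Let $\mathcal F=\prod_sL^1_{\rm loc}(I_s)$, and define
\[
\Sigma:\mathcal F\to L^1_{\rm loc}(\Lambda),\qquad \Sigma f=\sum_sf_s(g_s).
\]
This is a continuous linear map between Fr\'echet spaces.

\paragraph{Step 1: Level sets.} We claim that there are compact intervals $J_r\subset I_r$ such that each open set
\[
O_s=\{\lambda\in\Lambda:\ g_r(\lambda)\in\operatorname{int}J_r\text{ for all }r\ne s\}
\]
satisfies $g_s(O_s)=I_s$.

A point at which $g_s$ attains its maximum or minimum over $\bar\Lambda$ lies on the boundary, and $\nabla g_s$ is normal to the boundary there. By pairwise independence of the gradients, no point is extremal for two periods. By compactness, there is a $\delta>0$ such that at no point of $\bar\Lambda$ are two of the $g_r$ within $\delta$ of an endpoint of their ranges.

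If $x\in I_s$ is within $\delta$ of an endpoint, then on the level set $\{g_s=x\}$ every other $g_r$ is at least $\delta$ from its endpoints. The remaining $x$ lie in a compact subset of $I_s$. That subset is covered by the images of finitely many closed balls in $\Lambda$, and on these balls each $g_r$ stays in a compact subset of $I_r$. Large enough intervals $J_r$ therefore have the claimed property.

\paragraph{Step 2: Averaging over level sets.} Choose smooth nonnegative bumps with compact support in $O_s$. Choose them so that the $g_s$-images of the sets where they are positive cover $I_s$, and the images of their supports form a locally finite family in $I_s$. The image of their sum has a smooth positive density $c$ on $I_s$. Divide the sum by $c(g_s)$ and call the result $\chi_s$. Then $\chi_s$ is smooth, vanishes outside $O_s$, and has compact support over each compact subset of $I_s$. The image of $\chi_s\,d\lambda$ under $g_s$ is Lebesgue measure.

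For $u\in L^1_{\rm loc}(\Lambda)$, let $M_su$ be the density of the image of $u\chi_s\,d\lambda$ under $g_s$. The map $M_s$ is continuous into $L^1_{\rm loc}(I_s)$, preserves boundedness and smoothness, and satisfies $M_s[f_s(g_s)]=f_s$. For $r\ne s$, the image of $\chi_s\,d\lambda$ under $(g_s,g_r)$ has a smooth density $k_{sr}\ge0$ on $I_s\times I_r$. This density vanishes for $y\notin J_r$, and $\int k_{sr}(x,y)\,dy=1$. Applying $M_s$ to $\Sigma f$ gives, for every $f\in\mathcal F$,
\begin{equation}\label{eq:key}
f_s(x)=M_s[\Sigma f](x)-\sum_{r\ne s}\int_{J_r}k_{sr}(x,y)f_r(y)\,dy\quad\text{for almost every }x\in I_s.
\end{equation}

\paragraph{Step 3: Regularity and part (b).} The integrals in \eqref{eq:key} are smooth in $x$, which proves (b). If $\Sigma f$ is bounded, then \eqref{eq:key} first shows that each $f_s$ is bounded on $J_s$. Since $\int k_{sr}(x,y)\,dy=1$, a second application shows that $f_s$ is bounded on all of $I_s$. Hence $\ker\Sigma=\mathcal R_S$, and the bounded functions in the range of $\Sigma$ are exactly those in $\mathcal H_S$.

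\paragraph{Step 4: Closed range and parts (a) and (c).} Let $\|f\|=\sum_s\int_{J_s}|f_s|$. By \eqref{eq:key} and the Arzel\`a--Ascoli theorem, a sequence $f^n$ has a subsequence converging in $\mathcal F$ whenever $\|f^n\|$ is bounded and $\Sigma f^n$ converges.

Suppose that $\Sigma f^n\to m$. After subtracting elements of $\ker\Sigma$, we may assume that $\|f^n\|\le\|f^n-e\|+1$ for all $e\in\ker\Sigma$. If $\|f^n\|\to\infty$ along a subsequence, then a further subsequence of $f^n/\|f^n\|$ converges to some $e\in\ker\Sigma$. This contradicts $\big\|f^n/\|f^n\|-e\big\|\ge1-1/\|f^n\|$. So $\|f^n\|$ is bounded, and a subsequence converges to some $f$ with $\Sigma f=m$. Thus $\Sigma$ has closed range.

The continuous linear functionals on $L^1_{\rm loc}(\Lambda)$ are given by integration against perturbations. If $m$ is bounded and not in $\mathcal H_S$, it lies outside the range of $\Sigma$ by Step 3. The Hahn--Banach theorem gives a perturbation that annihilates the range but not $m$. This proves (a).

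For (c), the functional $f\mapsto\sum_s\int f_sr_s$ is continuous on $\mathcal F$ and vanishes on $\ker\Sigma$. By the open mapping theorem, it factors through a continuous functional on the closed range of $\Sigma$. Extending that functional gives a perturbation $\nu$ with $\int(\Sigma f)\nu=\sum_s\int f_sr_s$ for all $f$. This says that $\nu^{(s)}=r_s$ for each $s$.

\paragraph{Step 5: Part (d).} This is Bol's argument. Let $n=|S|\ge2$, the case $n=1$ being trivial. Take a smooth $f\in\mathcal R_S$. Differentiating $\Sigma f=0$ a total of $k$ times in a direction $v$ gives
\begin{equation}\label{eq:jets}
\sum_sf_s^{(k)}(g_s)\,(v'\nabla g_s)^k=\text{terms linear in }f_s^{(j)}(g_s),\quad1\le j<k,
\end{equation}
with smooth coefficients. As polynomials in $v$, the $k$th powers of $n$ pairwise independent linear forms span a space of dimension at least $\min(n,k+1)$. To see this, restrict them to a plane on which they remain pairwise independent and use a Vandermonde determinant.

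For $k=n-1$, equation \eqref{eq:jets} therefore expresses each $f_s^{(n-1)}(g_s)$ as a linear function, with smooth coefficients, of the vector $(f_s^{(j)}(g_s):s\in S,\ 1\le j\le n-2)$. If $n=2$, this says that each $f_s$ is constant. Otherwise, the vector solves a homogeneous linear differential equation along any smooth path in $\Lambda$. Since $\Lambda$ is connected, $f$ is determined up to constants by the value of the vector at a single point $\lambda_0$.

For $1\le k\le n-2$, consider the relations whose derivatives of orders $1,\dots,k-1$ all vanish at $\lambda_0$. By \eqref{eq:jets}, their $k$th derivatives at $\lambda_0$ lie in a space of dimension at most $n-k-1$. Summing over $k$ gives the bound $\sum_{k=1}^{n-2}(n-k-1)=\binom{n-1}{2}$. \qed

\end{document}
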